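# Window Accounting: A Tight Privacy Analysis of Queue-Based Traffic Shaping

Claude

*Autonomous unpublished manuscript*

## Abstract

Traffic shaping hides what encryption leaves visible: how many bytes an application sends, and when. NetShaper (Sabzi et al.) shapes traffic by measuring a queue with Gaussian noise every $T$ seconds. It protects streams that are close in every window of $W$ seconds, and its main theorem charges a stream of duration $\tau$ for $\tau/T$ Gaussian queries. We show that, for long streams at a fixed privacy level, the same shaper costs only $\kappa\,\tau/W$ queries, where $\kappa=2(2^{W/T}+1)/(2^{W/T}-1)$. This constant is exact. Our bound also removes the assumption that old bytes are dropped, and it covers applications that react to the shaped traffic. Non-asymptotic upper and lower bounds match up to constant factors below a sharp noise threshold, beyond which the privacy loss is cubic in $\tau$. The lower bounds show that the original theorem fails in some regimes for a first-in, first-out queue. Serving the newest bytes first restores it in all regimes.

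## 1 Introduction

An observer of an encrypted connection still sees the sizes and times of its packets, and these can identify the video being streamed [2]. A shaper defends against this by delaying payload and adding dummy bytes. With differential privacy (DP), the privacy analysis determines how much of each is needed, so slack in the analysis wastes bandwidth.

NetShaper [1] gives such a guarantee without profiling the application. In each shaping interval it adds Gaussian noise to the length of its buffering queue and sends that many bytes. Its main result [1, Proposition 2 and Corollary 1] charges every query the full distance $\Delta$ by which neighboring streams may differ over a window. If a window has $k$ intervals, each differing byte is therefore paid for $k$ times. Low latency requires large $k$, and the experiments in [1] use values up to 100. We know of no sharper analysis of this shaper.

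This paper answers two questions. Can the shaper be charged per window instead of per query? And what is its true privacy loss?

**Contributions.** Consider a stream of $m$ windows, hence $N=km$ queries.

(i) We bound the sensitivity of each query by the content of an auxiliary queue that is drained by dummy bytes. The bound holds even if no byte is ever dropped (§3.1).

(ii) We replace the $km$ queries of [1] by $(\kappa_k+o(1))m$ for long streams at a fixed privacy level. Here $\kappa_k$ decreases to 2, so the noise and the dummy traffic shrink by a factor of about $\sqrt{k/2}$. We also give a finite bound with explicit constants (§3.2).

(iii) We prove matching lower bounds. They also show that a gap in the proof in [1] affects its statement (§4).

(iv) We show that a change of service order gives a bound that is never worse than the one claimed in [1] and retains the gain in (ii) (§3.2).

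## 2 Background, Motivation, and Overview

### 2.1 The Shaper and Its Guarantee

Let $W=kT$ and $\tau=mW$, with integers $k,m\ge1$. Byte counts are real numbers, measured in units of the noise standard deviation $\sigma$. The neighboring distance is then $\rho=\Delta/\sigma>0$. We write $z^+=\max(z,0)$.

The queue starts empty. In interval $t=1,\dots,N$:

1. The application enqueues $x_t\ge0$ bytes, bringing the queue length to $L_t$.
2. The shaper computes $Y_t=L_t+Z_t$, where the $Z_t$ are independent standard normals.
3. It sends a buffer of length $Y_t^+$. This holds $\min(L_t,Y_t^+)$ payload bytes and hence $D_t=Z_t^+$ dummy bytes.
4. It drops any remaining bytes of interval $t-h+1$.

The parameter $h\in\{1,2,\dots,\infty\}$ is the time to live. Assumption 1 of [1] corresponds to $h=k$. We read the queue of [1] as serving the oldest bytes first (FIFO), and we also study serving the newest first (LIFO). The mean number of dummy bytes per interval is $\nu=1/\sqrt{2\pi}$.

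Throughout, $\ell=\ln(1/\delta)$ and

$$\varepsilon_n(\delta)=\tfrac12\rho^2n+\rho\sqrt{2n\ell}.$$

This is the loss that Rényi composition [3] assigns to $n$ Gaussian queries of sensitivity $\rho$. The guarantee asserted in [1] is that of $n=N$ such queries.

**A gap in the original argument.** Lemma 1 of [1] compares two queues that receive the same *noise*. Adaptive composition needs a comparison of two queues that have produced the same *outputs*.

These comparisons differ. Take FIFO service with $h=k\ge2$. Let one stream enqueue $R\ge m\rho$ bytes in each interval, and let its neighbor add $\rho$ more at the start of each window. If every output equals $R$, nothing expires, and the two lengths at query $t$ are $R$ and $R+\rho\lceil t/k\rceil$. Their difference is not bounded by $\rho$.

### 2.2 Key Ideas

**Dummy bytes erase differences.** When the actual queue empties and sends dummy bytes, a longer queue with the same output sends payload and catches up. Half of the noise draws are positive, so a small difference survives for about two queries.

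**Isolated spikes suffice.** Our bound on the total squared sensitivity is convex in the difference between the streams. Randomized rounding reduces the analysis to differences of size $\rho$ that are at least $k$ intervals apart.

**Long runs determine the tail.** Differences accumulate during a run of negative draws. Runs of length proportional to $\ell$ are too likely to be absorbed in $\delta$, and they produce a term that is cubic in $\ell$.

### 2.3 Threat Model

The adversary sees $Y_1^+,\dots,Y_N^+$ and knows all parameters, including $N$. As in [1], packets are formed from buffers independently of application data, so our upper bounds pass to packet sequences by post-processing. The implementation in [1] also caps the buffer length. A cap that withholds payload is outside both their theorem and ours.

### 2.4 A Primer on Gaussian Privacy Curves

Let $\delta^*(\varepsilon)$ be the supremum of $P(E)-e^\varepsilon P'(E)$ over events $E$ and over the laws $P,P'$ of the adversary's view under neighboring streams. The best valid privacy parameter is

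$$\varepsilon^*(\delta)=\inf\{\varepsilon\ge0:\delta^*(\varepsilon)\le\delta\}.$$

One Gaussian query of sensitivity $\mu$ has the curve $\delta_\mu(\varepsilon)=\mathbb E(1-e^{\varepsilon-\mu Z_1-\mu^2/2})^+$; see [4]. Let $\Phi$ be the standard normal distribution function. Directly from the formula, for every real $z$,

$$(1-e^{-\mu})\,\Phi(-z-1)\le\delta_\mu(\mu^2/2+\mu z)\le\Phi(-z).\tag{1}$$

For $z\ge0$ we have $\Phi(-z)\le\frac12e^{-z^2/2}$ and $\Phi(-z-1)\ge\nu e^{-z^2-4}$. In particular,

$$\delta_{\rho\sqrt n}(\varepsilon_n(\delta))\le\delta/2.\tag{2}$$

Call a sequence $d$ *predictable* if $d_t$ is a function of $Z_1,\dots,Z_{t-1}$. For bounded predictable $d$, define

$$V=\sum_{t\le N}d_t^2,\qquad \Lambda=\sum_{t\le N}d_tZ_t+V/2,\qquad H_d(\varepsilon)=\mathbb E(1-e^{\varepsilon-\Lambda})^+.$$

**Lemma 1.** *For every $\mu>0$,*

$$\delta_\mu(\varepsilon)-\Pr[V<\mu^2]\le H_d(\varepsilon)\le\delta_\mu(\varepsilon)+\Pr[V>\mu^2].$$

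*Moreover, replacing $d_t$ by zero for all $t>j$ does not increase $H_d$.*

This is a routine variant of fully adaptive Gaussian composition, due to Smith and Thakurta [5] and to Koskela, Tobaben and Honkela [6]. Appendix A includes a proof.

## 3 Window-Level Privacy for Traffic Shaping

### 3.1 Sensitivity of Traffic Streams

**Step 1: Neighboring definition.** We allow $x_t$ to be a measurable function of the earlier outputs, as in the adaptive continual release model of [7].

**Definition 1.** *Streams $x,x'$ are neighbors if, for every output sequence, the numbers $a_t=|x_t-x'_t|$ sum to at most $\rho$ over any $k$ consecutive intervals.*

Every pair of neighbors in the sense of [1] qualifies. Our lower bounds use only fixed streams that are neighbors in that original sense.

**Step 2: Sensitivity given the outputs.** Run the shaper on $x$. Let $L'_t$ be the length that the queue would have under $x'$ with the same earlier outputs, and put $d_t=L_t-L'_t$. Both $a$ and $d$ are predictable.

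The conditional laws of $Y_t$ under the two streams are $\mathcal N(L_t,1)$ and $\mathcal N(L'_t,1)$. The log-likelihood ratio of $(Y_1,\dots,Y_N)$ is therefore $\Lambda$. Since $Y^+$ is a function of $Y$,

$$\delta^*(\varepsilon)\le\sup_{x,x'}H_d(\varepsilon).\tag{3}$$

Define the *difference queue* by $u_1=a_1$ and $u_{t+1}=(u_t-D_t)^++a_{t+1}$. This is Lindley's recursion [8], with solution

$$u_t=\max_{1\le s\le t}\Big(\sum_{j=s}^ta_j-\sum_{j=s}^{t-1}D_j\Big).\tag{4}$$

Let $\hat u_t$ be the same maximum restricted to $s>t-k$. Then $0\le\hat u_t\le\rho$ and $\hat u_t\le u_t\le\rho\lceil t/k\rceil$.

**Proposition 1.** *For either service order and every $h$, we have $|d_t|\le u_t$. For LIFO with $h\le k$, we have $|d_t|\le\hat u_t$.*

*Proof.* **FIFO.** Let $q_t$ be the length after step 4, with $q_0=0$. FIFO retains the newest bytes, so

$$q_t=\min\{(L_t-Y_t^+)^+,\,c_t\},\qquad c_t=\sum_{\max(1,\,t-h+2)\le j\le t}x_j.$$

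The same holds for the primed quantities, with the same $Y_t$.

Let $s_t-1$ be the last $j\le t$ with $Z_j\ge0$, or $0$ if there is none. The unprimed queue is empty after interval $s_t-1$. Put $b_t=\sum_{j=s_t}^ta_j$ and $w_t=(u_t-D_t)^+$, with $b_0=w_0=0$. By (4), $b_t\le w_t$. We prove by induction that

$$-w_t\le q_t-q'_t\le b_t.$$

The claim at $t-1$ gives $-u_t\le d_t\le b_{t-1}+a_t\le u_t$, which is the desired bound.

For the upper inequality at $t$, if $Z_t\ge0$ then $q_t=0$ and we are done. Otherwise $b_t=b_{t-1}+a_t$, and there are two cases.

- If $q'_t=(L'_t-Y_t^+)^+$, then $q_t-q'_t\le d_t^+\le b_t$.
- If $q'_t=c'_t$, let $I=[\max(s_t,t-h+2),\,t]$. Then $q_t\le\sum_{j\in I}x_j$ and $q'_t\ge\sum_{j\in I}x'_j$, so $q_t-q'_t\le b_t$.

The lower inequality also has two cases.

- If $q_t=(L_t-Y_t^+)^+$, then $q'_t-q_t\le(L_t+u_t-Y_t^+)^+-(L_t-Y_t^+)^+=w_t$. The equality holds because $Y_t^+=L_t+D_t$ when $Z_t\ge0$, and $Y_t^+\le L_t$ otherwise.
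- If $q_t=c_t<(L_t-Y_t^+)^+$, then some bytes of interval $t-h+1$ survived $h$ services. Hence $s_t\le t-h+1$, and $q'_t-q_t\le c'_t-c_t\le b_t\le w_t$.

**LIFO.** Let $s_0=\max(1,t-h+1)$. At query $t$, the queue consists of the unsent bytes of intervals $s_0,\dots,t$. These bytes have had priority over all older ones, and none has expired. Their number therefore follows Lindley's recursion with services $Y_j^+$, which gives

$$L_t=\max_{s_0\le s\le t}f_s,\qquad f_s=\sum_{j=s}^tx_j-\sum_{j=s}^{t-1}Y_j^+.$$

Likewise $L'_t=\max_sf'_s$. The unprimed queue sends only $Y_j^+-D_j$ payload bytes in interval $j$, so $L_t\ge f_s+\sum_{j=s}^{t-1}D_j$ for $s_0\le s\le t$.

At a maximizer $s$ of $f'$, this gives $L'_t-L_t\le\sum_{j=s}^ta_j-\sum_{j=s}^{t-1}D_j$. At a maximizer $s$ of $f$, it forces $\sum_{j=s}^{t-1}D_j=0$, while $L_t-L'_t\le f_s-f'_s\le\sum_{j=s}^ta_j$. Thus $|d_t|$ is at most the maximum in (4) restricted to $s\ge s_0$. ∎

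**Step 3: Reduction to spikes.** Put $U=\sum_{t\le N}u_t^2$ and $\hat U=\sum_{t\le N}\hat u_t^2$. A *spike train* is a predictable sequence in $\{0,\rho\}^N$ whose nonzero entries are at least $k$ intervals apart. It has at most $m$ spikes.

**Lemma 2.** *Let $f$ be convex and nondecreasing. For every pair of neighbors, $\mathbb Ef(U)$ is at most its supremum over spike trains. The same holds for $\hat U$.*

*Proof.* We use Madow's systematic sampling [9]. Let $A_t=\sum_{j\le t}a_j/\rho$, and for $\theta\in[0,1)$ set

$$a_t^\theta=\rho\big(\lfloor\theta+A_t\rfloor-\lfloor\theta+A_{t-1}\rfloor\big).$$

Since $A$ increases by at most 1 over $k$ intervals, $a^\theta$ is a spike train. Also $\int_0^1a_t^\theta\,d\theta=a_t$.

For fixed noise, (4) is a nonnegative convex function of the vector $a$. Hence $f(U)$ is convex in $a$, and so is $f(\hat U)$. Apply Jensen's inequality in $\theta$, then average over the noise. ∎

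### 3.2 Privacy Analysis

**Guarantees for streams.** Define

$$\kappa_k=2\,\frac{2^k+1}{2^k-1},\qquad\psi(z)=z+\frac{z^3}{k^2},\qquad\Psi(j)=\sum_{t=1}^j\lceil t/k\rceil^2.$$

Note that $\psi(j)/4\le\Psi(j)\le2\psi(j)$. The following is our main result.

**Proposition 2.** *For each $\eta\in(0,1)$ there is a constant $C$, depending only on $\eta$, with the following property. Suppose that $\rho\le(1-\eta)\nu k$ and $0<\delta\le1/e$. For either service order and every time to live, including $h=\infty$, the shaper is $(\varepsilon_n(\delta),\delta)$-DP with*

$$n=(\kappa_k+C\rho)\,m+C\big(\sqrt{m\ell}+\psi(\ell)\big).\tag{5}$$

*In addition, $\delta^*\le\delta_{\rho\sqrt{\Psi(N)}}$ for every $\rho$.*

*Proof.* Appendix B splits the difference queue into busy periods and proves that every pair of neighbors satisfies

$$\Pr[U>\rho^2n]\le\delta/2.\tag{6}$$

Proposition 1 gives $V\le U$. The first claim now follows from (3), Lemma 1 and (2). The second follows in the same way from the deterministic bound $U\le\rho^2\Psi(N)$. ∎

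The condition on $\rho$ says that the mean padding in a window exceeds the neighboring distance.

**Guarantees with explicit constants.** The next bound can be used directly to choose $\sigma$.

**Proposition 3.** *Let $\rho>0$ be arbitrary. Choose an integer $r\ge1$, put $p=\Phi(-\rho/r)$, and choose $n>rm/p$. For either service order and every $h$,*

$$\delta^*(\varepsilon)\le\delta_{\rho\sqrt n}(\varepsilon)+e^{-2(pn-rm)^2/n}+N\Pr[\mathrm{Bin}(k,p)<r].\tag{7}$$

*For LIFO with $h\le k$, the last term can be omitted, and also $\delta^*\le\delta_{\rho\sqrt N}$.*

*Proof.* Consider a spike train. In the $k$ intervals starting with a spike at time $s$, we have $\hat u_t=(\rho-\sum_{j=s}^{t-1}D_j)^+$. These blocks are disjoint, and $\hat u$ vanishes outside them.

A block contributes to $\hat U/\rho^2$ at most the number of draws needed to see $r$ draws of size at least $\rho/r$. Given the past, that number is a sum of $r$ independent geometric variables with success probability $p$. Conditioning on the blocks in turn gives

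$$\mathbb Ee^{\lambda\hat U/\rho^2}\le\Big(\frac{pe^\lambda}{1-(1-p)e^\lambda}\Big)^{rm}\quad\text{whenever }\lambda\ge0\text{ and }(1-p)e^\lambda<1.$$

By Lemma 2, this holds for all neighbors. Take $(1-p)e^\lambda=1-rm/n$. Markov's inequality and Pinsker's inequality for the binary relative entropy $\mathrm{kl}$ give

$$\Pr[\hat U>\rho^2n]\le e^{-n\,\mathrm{kl}(rm/n\,\|\,p)}\le e^{-2(pn-rm)^2/n}.$$

Also $\hat U\le\rho^2N$. Proposition 1, (3) and Lemma 1 now prove the claims for LIFO with $h\le k$.

For the general claim, suppose that every $k$ consecutive intervals carry at least $\rho$ dummy bytes. This fails with probability at most the last term of (7). When it holds, replacing an index $s\le t-k$ by $s+k$ cannot decrease the expression in (4). Hence $u=\hat u$ and $V\le\hat U$. ∎

**Privacy versus performance.** Fix $k$, $\varepsilon$ and $\delta$, and let $m\to\infty$. Then $\rho$ is of order $m^{-1/2}$, and (5) becomes $(\kappa_k+o(1))m$. Compared with [1], the required $\sigma$ falls by the factor $\sqrt{k/\kappa_k}$, and so does the dummy traffic. This factor exceeds 1 for all $k\ge3$. It is about 1.53 for $k=5$ and 7.07 for $k=100$.

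Under either order, a nonnegative draw empties the queue. A given byte therefore misses its first $j\le h$ buffers with probability at most $2^{-j}$. In particular, $h=\infty$ gives lossless shaping with geometric delay tails. LIFO additionally requires the receiver to restore the byte order.

## 4 Tightness of the Guarantees

**Proposition 4.** *Consider FIFO service with $2\le h\le\infty$.*

*(a) There is an absolute constant $\delta_0>0$ such that, if $\rho\le(1-\eta)\nu k$ and $\delta\le\min(\delta_0,m\rho^2)$, then*

$$\varepsilon^*(\delta)=\Theta\big(\rho^2n_*+\rho\sqrt{n_*\ell}\big),\qquad n_*=(1+\rho)m+\psi(\min(\ell,N)).$$

*The implied constants depend only on $\eta$.*

*(b) Fix $k$. If $m\to\infty$ and $\kappa_km\rho^2\to\mu^2\in(0,\infty)$, then $\delta^*(\varepsilon)\to\delta_\mu(\varepsilon)$ for every $\varepsilon\ge0$.*

*(c) Fix $k,m,\rho$. As $\delta\to0$, we have $\varepsilon^*(\delta)\sim\rho\sqrt{2\Psi(N)\ell}$.*

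*(d) Fix $k$, $\rho$ and $\delta\in(0,1)$. As $m\to\infty$,*

$$\varepsilon^*(\delta)=\begin{cases}\Theta(N)&\text{if }\rho<\nu k,\\ \Theta(N^2)&\text{if }\rho=\nu k,\\ (1+o(1))(\rho/k-\nu)^2N^3/6&\text{if }\rho>\nu k.\end{cases}$$

*Proof sketch.* Compare a stream of high constant rate with the same stream plus one spike per window. With high probability nothing expires and $d=-u$, so Proposition 1 holds with equality. Lower bounds on $U$ then give lower bounds on the privacy loss. Appendix C has the full proof.

**Consequences for the original theorem.** For FIFO with $h=k\ge2$, the claim $\varepsilon^*(\delta)\le\varepsilon_N(\delta)$ fails in three regimes.

- It fails for every $m\ge2$ once $\delta$ is small enough, by (c), since $\Psi(N)>N$.
- It fails for long streams at any fixed $\delta$ when $\rho\ge\nu k$, by (d).
- It fails for $k=2$ at fixed $\delta$, in the limit (b) with $\mu$ large, since $\kappa_2=10/3>2$.

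These counterexamples use high-rate streams, which the theorem permits. They do not contradict the attack experiments in [1]. For LIFO with $h=k$, Proposition 3 shows that the claim always holds.

## 5 Numerical Comparison

We evaluate (7) for $W=1$ s and $T=10$ ms, a timing configuration used in [1]. Take $\delta=10^{-6}$ and $\rho=0.02$, for which the accounting of [1] gives $\varepsilon\approx1.07$ for one window.

With $r=1$ we have $p>0.492$. In each row below, the second term of (7) is less than $4\cdot10^{-7}$ and the third is less than $10^{-23}$. By (2), the unmodified shaper is $(\varepsilon_n(\delta),\delta)$-DP.

| Duration | Queries $N$ charged in [1] | Our $n$ | $\varepsilon_N(\delta)$ | Our $\varepsilon_n(\delta)$ |
|---|---|---|---|---|
| 1 min | 6,000 | 200 | 9.34 | 1.53 |
| 5 min | 30,000 | 770 | 24.2 | 3.08 |
| 1 hour | 360,000 | 7,820 | 135.1 | 10.9 |

## 6 Related Work

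**Private traffic shaping.** The closest work is NetShaper [1], from which we take the mechanism and the neighboring relation. Zhang et al. [10] and Xiong, Sarwate and Mandayam [11] study other DP shapers. Liu et al. [12] characterize the tradeoff between cost and mutual information for memoryless defenses. These works do not bound the privacy loss of NetShaper's queue feedback.

**Privacy over streams.** Continual observation goes back to Dwork et al. [13]. The $w$-event model of Kellaris et al. [14] protects changes confined to one window, whereas our neighbors may differ in every window.

Releasing $x_t+Z_t$ costs $m$ queries by the standard Euclidean sensitivity bound. That rule never compensates for withheld bytes, and under a high constant load its backlog behaves like a reflected random walk. Proposition 4(b) shows that the feedback that prevents this costs exactly a factor $\kappa_k$ in the limit.

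**Accounting with feedback.** Yang et al. [15] study accounting for counts that feed back a randomly rounded fraction of earlier noise, a different mechanism from ours. Fully adaptive composition [5, 6] turns a bound on the total squared sensitivity into a privacy guarantee. Our contribution is to determine that total for the shaper.

## 7 Conclusion

When padding exceeds the neighboring distance, the shaper's dummy bytes repeatedly erase the difference between neighboring queues. Long streams at a fixed privacy level then cost $\kappa_k\approx2$ Gaussian queries per window, whether or not bytes expire. The bounds are tight for the FIFO shaper. We do not claim that this shaper is optimal among all mechanisms, and we leave open the analysis of caps that withhold payload.

## A Proof of the Gaussian Comparison

We prove Lemma 1. Realize the $Z_t$ as the unit increments of a Brownian motion $\mathsf B$. Set $d_t=1$ for $t>N$, and let $M_s=\int_0^sd_{\lceil v\rceil}\,d\mathsf B_v$.

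The integrand is bounded, so $\exp(\lambda M_s-\lambda^2\langle M\rangle_s/2)$ is a martingale for every real $\lambda$. By convexity,

$$F_s=\big(1-e^{\varepsilon-M_s-\langle M\rangle_s/2}\big)^+$$

is a submartingale with values in $[0,1]$. We have $\mathbb EF_N=H_d(\varepsilon)$, and $\mathbb EF_j\le\mathbb EF_N$ proves the last claim of the lemma.

The stopping time $\theta=\inf\{s:\langle M\rangle_s>\mu^2\}$ is at most $N+\mu^2$. Optional stopping gives $\mathbb Ee^{\lambda M_\theta}=e^{\lambda^2\mu^2/2}$. Hence $M_\theta\sim\mathcal N(0,\mu^2)$ and $\mathbb EF_\theta=\delta_\mu(\varepsilon)$.

If $V\le\mu^2$ then $\theta\ge N$, and if $V\ge\mu^2$ then $\theta\le N$. Therefore

$$\mathbb EF_N\le\mathbb EF_{N\wedge\theta}+\Pr[V>\mu^2],\qquad\mathbb EF_\theta\le\mathbb EF_{N\wedge\theta}+\Pr[V<\mu^2].$$

Finally, $\mathbb EF_{N\wedge\theta}\le\min(\mathbb EF_N,\mathbb EF_\theta)$ by optional stopping. ∎

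## B Proof of the Window-Level Bound

We prove (6). Positive constants $c,C,C_i,K$ depend only on $\eta$, and $C$ may change between occurrences.

Until the last step, $a$ is a spike train. Extend it by zeros after time $N$, and continue the noise sequence. A *busy period* starts with a spike that finds the difference queue empty. It ends at the first interval $t$ from then on with $u_t\le D_t$. There are at most $m$ busy periods, and $u$ vanishes outside them.

Spikes are predictable, so the draws from the start of a period onward are independent of the preceding history. In the next two steps we condition on that history and number the intervals of the period from 1. We use the following notation:

- $B$ is the length of the period.
- $n_j\le\lceil j/k\rceil$ is the number of spikes in the first $j$ intervals.
- $S_j$ is the number of dummy bytes in the first $j$ intervals.
- $\mathcal E=\sum_{j\le B}(n_j-S_{j-1}/\rho)^2\le\Psi(B)$ is the sum of $u^2/\rho^2$ over the period.

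**Length of a period.** Since $\mathbb ED_t=\nu$ and $\mathbb ED_t^2=1/2$, we have $\mathbb Ee^{-\gamma D_t}\le e^{-\gamma\nu+\gamma^2/4}$ for $\gamma\ge0$. Take $\gamma=2\eta\nu$ and use $\rho/k\le(1-\eta)\nu$. For all $y\ge0$,

$$\Pr[S_j<y+\rho j/k]\le\exp(2\eta\nu y-\eta^2\nu^2j).\tag{8}$$

The event $B>j$ implies $S_j<\rho+\rho j/k$. With $b=2\rho/(\eta\nu)\le2k/\eta$, it follows that $\Pr[B>j]\le e^{-\eta^2\nu^2(j-b)}$.

Put $J=\max(1,B-b)$. Then

$$\mathcal E\le2\psi(b+J)\le8\psi(b)+8\psi(J)\le C_1\rho+8\psi(J),$$

and $n_B\le1+2/\eta+J$. Define

$$X=(\mathcal E-C_1\rho)^+-\kappa_kn_B.$$

Since $\kappa_k\le6$, there are $K\ge1$ and $c\le1/2$ such that

$$|X|\le K\psi(J),\qquad\mathbb Ee^{2cJ}\le K.\tag{9}$$

**Mean cost of a period.** We claim that

$$\mathbb EX\le C\rho.\tag{10}$$

For $\rho\ge1$ this follows from (9), so assume $\rho<1$. Let $G\le B$ be the position of the first positive draw. It is geometric with mean 2, and

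$$X\le\sum_{j\le G}n_j^2-\kappa_kn_G+B^3\,\mathbf 1\{B>G\}.$$

Let $j_i$ be the position of the $i$th spike, and put $\beta_i=\Pr[n_G\ge i]$. We have

$$\sum_{j\le G}n_j^2=\sum_{i\le n_G}(2i-1)(G-j_i+1).$$

The event $\{j_i=j\le G\}$ is determined before draw $j$. Given this event, $G-j+1$ is again geometric with mean 2. Reaching one more spike by time $G$ requires $k$ consecutive nonpositive draws, so $\beta_{i+1}\le2^{-k}\beta_i$. Consequently

$$\sum_i(i-1)\beta_i=\sum_i\sum_{i'>i}\beta_{i'}\le\frac1{2^k-1}\sum_i\beta_i.$$

This gives

$$\mathbb E\sum_{j\le G}n_j^2=2\sum_i(2i-1)\beta_i\le\kappa_k\sum_i\beta_i=\kappa_k\,\mathbb En_G.\tag{11}$$

It remains to bound the term with $B>G$. This event requires $S_G<\rho G$. Given $G$, the variable $S_G$ is half-normal, with density at most 1. So the event has conditional probability at most $\rho G$.

Further, $B>G+j$ implies $S_{G+j}-S_G<2G+\rho j/k$. By (8), the expectation of $B^3$ given the first $G$ draws is at most $CG^3$. Those draws determine whether $B>G$, so

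$$\mathbb E\big[B^3\mathbf 1\{B>G\}\big]\le C\rho\,\mathbb EG^4\le C\rho.$$

Together with (11), this proves (10).

**Summing the periods.** Let $X_i,J_i$ be the variables of the $i$th period, for $i\le m$. Set $X_i=0$ and $J_i=1$ if that period does not exist.

Let $\mathcal G_{i-1}$ be the history before period $i$ starts, or the entire history if it never starts. Then $X_i,J_i$ are $\mathcal G_i$-measurable, and (9) and (10) hold given $\mathcal G_{i-1}$. There are at most $m$ spikes in total, so

$$U/\rho^2\le(\kappa_k+C_1\rho)m+\sum_{i\le m}X_i.\tag{12}$$

Fix $z\ge1$, and put $g(z)=\sqrt{mz}+\psi(z)$ and $j_*=(z+\ln(Km))/(2c)\ge z$. By (9), all $J_i$ are at most $j_*$ except with probability $e^{-z}$.

Let $\tilde X_i=X_i$ if $J_i\le j_*$, and $\tilde X_i=\min(X_i,0)$ otherwise. Then $\tilde X_i\le X_i$ and $|\tilde X_i|\le|X_i|$. For

$$0<\lambda\le\lambda_0:=\frac{c}{K(1+j_*^2/k^2)},$$

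we also have $\lambda\tilde X_i\le cJ_i$. The inequality $e^y\le1+y+y^2e^{y^+}/2$ now gives

$$\mathbb E[e^{\lambda\tilde X_i}\mid\mathcal G_{i-1}]\le1+C\rho\lambda+\tfrac12\lambda^2K^2\,\mathbb E[\psi(J_i)^2e^{cJ_i}\mid\mathcal G_{i-1}]\le e^{C\rho\lambda+C\lambda^2}.$$

By Markov's inequality, $\sum_i\tilde X_i\le C\rho m+C\lambda m+z/\lambda$ except with probability $e^{-z}$.

Choose $\lambda=\min(\lambda_0,\sqrt{z/m})$. Then $\lambda m\le\sqrt{mz}$ and $z/\lambda\le\sqrt{mz}+z/\lambda_0$. Moreover,

$$z/\lambda_0\le C(z+j_*^3/k^2)\le C\big(\psi(z)+\ln^3(Km)\big)\le Cg(z).$$

Combining these bounds with (12), and writing $A=(\kappa_k+C\rho)m$, we obtain

$$\Pr[U/\rho^2>A+C_2g(z)]\le2e^{-z}\qquad\text{for all }z\ge1.\tag{13}$$

**General neighbors.** We have $\ell\ge1$, and $g(j\ell)\le j^3g(\ell)$ for integers $j\ge1$. Applying (13) at $z=j\ell$ shows that every spike train satisfies

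$$\mathbb E\big(U/\rho^2-A-C_2g(\ell)\big)^+\le\sum_{j\ge1}2C_2(j+1)^3g(\ell)e^{-j\ell}\le C_3g(\ell)\,\delta.$$

Lemma 2 extends this inequality to every pair of neighbors. Markov's inequality then gives

$$\Pr[U/\rho^2>A+(C_2+2C_3)g(\ell)]\le\delta/2,$$

which is (6). ∎

## C Proof of the Lower Bounds

The *periodic train* has $a_t=\rho$ for $t=1,k+1,2k+1,\dots$ and $a_t=0$ otherwise. Unless stated otherwise, $u$ and $U$ below refer to this train.

**Lemma 3.** *For FIFO with $h\ge2$, we have $\delta^*(\varepsilon)\ge H_{-u}(\varepsilon)$.*

*Proof.* Take $x_t=R$ and $x'_t=R+a_t$, with all packets at the starts of intervals. Every half-open window of length $W$ contains at most one spike, so these streams are neighbors in the sense of [1].

Let $\mathcal A$ be the event $\max_t|Z_t|<R-m\rho$. We show by induction that $L'_t=L_t+u_t$ on $\mathcal A$. This is clear for $t=1$.

Since $L_t\ge R$, the output $Y_t$ is positive. After service, the two queues hold $(-Z_t)^+$ and $(u_t-Z_t)^+$ bytes. Both amounts are below $R$, because $u_t\le m\rho$. Under FIFO all these bytes belong to interval $t$, so none expires. The two amounts differ by $(u_t-D_t)^+$, which completes the induction.

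Thus $d=-u$ on $\mathcal A$. The event $E=\mathcal A\cap\{\Lambda>\varepsilon\}$ corresponds to a set of strictly positive output vectors, so the adversary can observe it. We have

$$P(E)-e^\varepsilon P'(E)=\mathbb E\big[(1-e^{\varepsilon-\Lambda})^+\mathbf 1_{\mathcal A}\big]\ge H_{-u}(\varepsilon)-\Pr[\mathcal A^c].$$

Let $R\to\infty$. ∎

Lemmas 1 and 3 give, for every $\mu>0$,

$$\delta^*(\varepsilon)\ge\delta_\mu(\varepsilon)-\Pr[U<\mu^2].\tag{14}$$

They also give, for every $1\le j\le N$,

$$\delta^*(\varepsilon)\ge2^{-j}\,\delta_{\rho\sqrt{\Psi(j)}}(\varepsilon).\tag{15}$$

To see (15), truncate $-u$ after time $j$. With probability $2^{-j}$, the first $j$ draws are all negative. On this event $u_t=\rho\lceil t/k\rceil$ for $t\le j$, and

$$\Lambda=\rho\sum_{t\le j}\lceil t/k\rceil\,|Z_t|+\rho^2\Psi(j)/2.$$

The magnitudes of the draws are independent of their signs. Conditionally on the event, $\Lambda$ therefore stochastically dominates the privacy loss of a Gaussian query of sensitivity $\rho\sqrt{\Psi(j)}$.

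**Proof of Proposition 4(a).** For the upper bound when $\ell\le N$, use (5) and $\sqrt{m\ell}\le m+\ell$. When $\ell>N$, use the last claim of Proposition 2.

For the lower bound, note that $U\ge m\rho^2$ always. We also claim that

$$\Pr[U<m\rho^3/32]\le e^{-m\rho/14}.\tag{16}$$

Let $j_0=\lfloor\rho/4\rfloor<k$. If the first $j_0$ intervals of a window carry at most $\rho/2$ dummy bytes, then $u_t\ge\rho/2$ in its first $j_0+1$ intervals. Such a window contributes at least $\rho^3/16$ to $U$.

On the event in (16), more than half of the windows fail this condition. The $mj_0$ intervals in question then carry more than $m\rho/4$ dummy bytes. Since $\mathbb Ee^{D_t}=\frac12+\sqrt e\,\Phi(1)<2$, this has probability at most $(2/e)^{m\rho/4}\le e^{-m\rho/14}$.

Now put $j=\min(N,\lfloor\ell/8\rfloor)$, which is at least 1 for small $\delta_0$. Let $\mu^2$ be the largest of

- $m\rho^2$;
- $\rho^2\Psi(j)$;
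- $m\rho^3/32$, included only if $m\rho\ge14\ell$.

If the third candidate is excluded, then $m\rho\le14\min(\ell,N)$, since $\rho\le k$. Hence $\mu^2=\Omega(\rho^2n_*)$ in all cases.

Whichever candidate is largest, (14), (15) and (16) give

$$\delta^*(\varepsilon)\ge\delta^{1/8}\delta_\mu(\varepsilon)-\delta.$$

Since $\mu^2\ge m\rho^2\ge\delta$, we have $1-e^{-\mu}\ge\sqrt\delta/2$. At $\varepsilon=\mu^2/2+\mu\sqrt{\ell/8}$, inequality (1) yields

$$\delta^*(\varepsilon)\ge\tfrac12\nu e^{-4}\delta^{3/4}-\delta.$$

This exceeds $\delta$ when $\delta_0$ is small enough, so $\varepsilon^*(\delta)\ge\mu^2/2+\mu\sqrt{\ell/8}$. ∎

**Proof of Proposition 4(b).** Here $\rho\to0$. Apply (6) with $\eta=1/2$ and $\delta=1/m$. Uniformly over neighbors, $U\le\mu^2+o(1)$ with probability $1-o(1)$. Proposition 1, (3) and Lemma 1 give $\limsup\delta^*(\varepsilon)\le\delta_\mu(\varepsilon)$.

For the periodic train, let $\tilde n_t$ count the spikes at times $s\le t$ for which $Z_s,\dots,Z_{t-1}$ are all nonpositive. By (4), $u_t\ge\rho\tilde n_t$. The law of $\tilde n$ does not depend on $\rho$.

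The sequence $\tilde n$ splits into independent, identically distributed excursions, each running from a spike through the first positive draw. An excursion of length $G$ contains $\lceil G/k\rceil$ spikes and contributes $\Psi(G)$ to $\sum_t\tilde n_t^2$.

For this train $\beta_{i+1}=2^{-k}\beta_i$, so (11) is an equality: $\mathbb E\Psi(G)=\kappa_k\mathbb E\lceil G/k\rceil$. The strong law of large numbers gives $m^{-1}\sum_{t\le N}\tilde n_t^2\to\kappa_k$.

Thus $\Pr[U<\mu_0^2]\to0$ for each $0<\mu_0<\mu$. Apply (14) and let $\mu_0\uparrow\mu$. ∎

**Proof of Proposition 4(c).** Put $\mu=\rho\sqrt{\Psi(N)}$. Proposition 2 and (15) give $2^{-N}\delta_\mu\le\delta^*\le\delta_\mu$. By (1), $\ln\delta_\mu(\varepsilon)\sim-\varepsilon^2/(2\mu^2)$ as $\varepsilon\to\infty$. The claim follows. ∎

**Proof of Proposition 4(d).** We use two consequences of (1), (3), (14) and Lemma 1, valid for fixed $\delta$ as $\mu\to\infty$.

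- If $\Pr[U>\mu^2]\le\delta/2$ for all neighbors, then $\varepsilon^*(\delta)\le(1+o(1))\mu^2/2$.
- If $\Pr[U<\mu^2]\le(1-\delta)/2$ for the periodic train, then $\varepsilon^*(\delta)\ge(1-o(1))\mu^2/2$.

For $\rho<\nu k$, the result follows from (6) and $U\ge m\rho^2$.

Otherwise put $\alpha=\rho/k-\nu\ge0$, $\xi_j=\sum_{t\le j}(\nu-D_t)$, and

$$v_t=\max_{1\le s\le t}\big(\alpha(t-s)+\xi_{t-1}-\xi_{s-1}\big).$$

All neighbors satisfy $\sum_{j=s}^ta_j\le\rho(t-s)/k+\rho$, and hence $u_t\le v_t+\rho$. The periodic train also satisfies $\sum_{j=s}^ta_j\ge\rho(t-s)/k-\rho$, and hence $u_t\ge v_t-\rho$. It therefore suffices to estimate $\sum_{t\le N}v_t^2$.

Suppose $\alpha>0$. Then $|v_t-\alpha(t-1)|\le2\max_{j\le N}|\xi_j|$, which is $O(\sqrt N)$ in probability by Kolmogorov's maximal inequality. Hence $N^{-3}\sum_tv_t^2\to\alpha^2/3$ in probability, and $\varepsilon^*(\delta)\sim\alpha^2N^3/6$.

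Suppose $\alpha=0$. By Donsker's theorem and the continuous mapping theorem, $N^{-2}\sum_tv_t^2$ converges in law to the integral over $[0,1]$ of the square of a nondegenerate reflected Brownian motion. This limit is almost surely positive and finite, so $\varepsilon^*(\delta)=\Theta(N^2)$. ∎
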